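# On the Precision Needed to Learn Perceptrons with Binary Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to leading order, how many bits per weight a polynomial time learner needs when the target is a perceptron with $\pm1$ weights, the examples follow an arbitrary distribution on $\{-1,+1\}^n$, and the hypothesis is a perceptron with integer weights. Unless NP = RP, the answer for inverse polynomial error is $\frac12\log_2 n$. Weights of magnitude $K$ suffice for an error of $\exp(-2K^2/n)+\epsilon$. Our main result is that, for every $\eta>0$, it is NP-hard to find a consistent perceptron whose integer weights have average magnitude at most $n^{1/2-\eta}$, even when a consistent binary perceptron exists. We also find the generalization rate below this threshold. If the short integer solution problem is hard, the best advantage over random guessing that can be guaranteed with weights of magnitude $n^\alpha$, $0<\alpha<1/2$, has exponent exactly $\alpha-1/2$. For $\alpha<1/6$, no constant advantage can be guaranteed unless NP = RP.

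## 1 Introduction

Binary weights are attractive because they are cheap to store and to implement. The saving is only realized, however, if a hypothesis with small weights can be *found*. Pitt and Valiant (1988) showed that finding a consistent perceptron with two-valued weights is NP-hard.

There are two natural ways around this obstacle. Golea and Marchand (1993) restricted the distribution: they proved that binary perceptrons are learnable by binary perceptrons under product distributions. The other way is to keep the distribution arbitrary and give the hypothesis a little more precision than the target. The Pitt–Valiant theorem does not say how much more is needed. It leaves open that two bits per weight, or eight, would be enough.

In this paper, we answer this question for hypotheses with integer weights. Rounding a linear program gives error $\epsilon$ with weights of magnitude $O(\sqrt{n\ln(2/\epsilon)})$ (theorem 1). We prove that the exponent $1/2$ is optimal: it is NP-hard to fit a sample with weights of average magnitude $n^{1/2-\eta}$, even if weights $\pm1$ suffice (theorem 2). So, unless NP = RP, learning to inverse polynomial error takes $(\frac12+o(1))\log_2 n$ bits per weight, although one bit represents the target.

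What can be achieved with fewer bits? With weights of magnitude $K=\lfloor n^\alpha\rfloor$, $0<\alpha<1/2$, rounding beats random guessing by $\Omega(K/\sqrt n)$. Under a standard lattice assumption, no efficient learner improves on this by a factor $n^\eta$. Under NP $\ne$ RP alone, none guarantees an advantage of $K^3n^{-1/2+\eta}$ (theorem 3).

To our knowledge, no earlier hardness result for this learning problem reaches the scale $\sqrt n$. Related results concern exact training with discrete weights (Doron-Arad 2024), the number of nonzero weights (Amaldi and Kann 1998), and short lattice vectors in the maximum norm (Dinur 2002). Weights with about $\sqrt n$ levels also appear in on-line learning from random examples (Kinzel and Urbanczik 1998), but there the restriction is on the memory of the learning rule and not on its running time.

The upper bound is a routine use of randomized rounding (Raghavan and Thompson 1987). The lower bound builds on three existing ideas:

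- An assignment is encoded by tables whose ordinary and shifted power sums are low degree polynomials, and is decoded with valuations. This comes from the polynomial factor hardness of the closest vector problem (OpenAI 2026). We need the field size to be nearly linear in the sparsity, and prove such a version in lemma 1. We claim no priority for that lemma by itself.
- A linear system is made robust at nearly linear cost by the methods of probabilistically checkable proofs (Babai *et al.* 1991; Polishchuk and Spielman 1994; Ben-Sasson *et al.* 2006).
- Many equations are tested at once with a Hadamard matrix, as in the hardness of discrepancy (Charikar *et al.* 2011).

The difficulty specific to perceptrons is that examples have entries $\pm1$ and only impose inequalities. A hypothesis with weights of size $K$ can break about $K^2$ of the encoded equations without making a mistake. To reach the exponent $1/2$, the construction must tolerate that many errors while using little more than $K^2$ weights in total.

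## 2 Definitions

Write $I=\{-1,+1\}$. The *perceptron* $(\mathbf u,\theta)$ gives $\mathbf x\in I^n$ the label $+1$ if $\mathbf u\cdot\mathbf x>\theta$, and $-1$ otherwise. It is *binary* if $\mathbf u\in I^n$. It has *depth* $K$ if $\mathbf u\in\mathbb Z^n$ and $\max_i|u_i|\le K$, so that a weight takes $\log_2(2K+1)$ bits. It has *mean depth* $K$ if $\mathbf u\in\mathbb Z^n$ and $\sum_i|u_i|\le nK$. The threshold may be any real number.

A perceptron is *consistent* with a sample if it labels every example correctly. A vector is *ternary* if its entries lie in $\{-1,0,1\}$. For a prime $q$, $\mathbb F_q$ is the field of integers modulo $q$.

We will use the following property of Hadamard matrices. Let $\mathbf r$ be a real vector, and let $\xi$ range over the rows of a large enough Hadamard matrix, truncated to the length of $\mathbf r$. Then

$$\operatorname{mean}_\xi\,(\xi\cdot\mathbf r)^2=\|\mathbf r\|_2^2. \tag{1}$$

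## 3 PAC Learning with Integer Weights

### 3.1 The Learning Model

We work in the distribution-free PAC model (Valiant 1984). The learner receives independent examples from an unknown distribution on $I^n$, labeled by an unknown binary perceptron. It must output, with probability at least $1-\delta$ and in time polynomial in $(n,1/\epsilon,1/\delta)$, a hypothesis of error at most $\epsilon$.

We also consider a weaker goal. A learner *achieves advantage $\gamma(n)$ with depth $K(n)$* if, for all large $n$, all distributions and all binary targets, it runs in polynomial time and outputs with probability at least $2/3$ a perceptron of depth $K(n)$ and error at most $\frac12-\gamma(n)$.

### 3.2 The Learning Algorithm

For a binary target $\mathbf w$, the sum $\mathbf w\cdot\mathbf x$ always has the parity of $n$. We may therefore choose its threshold so that every example $\langle\mathbf x,\sigma\rangle$ satisfies $\sigma(\mathbf w\cdot\mathbf x-\theta)\ge1$. The algorithm of fig. 1 finds a point $\mathbf z\in[-1,1]^n$ with the same margin on the sample, and rounds $K\mathbf z$ at random.

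**Theorem 1** *For every integer $K\ge1$, the algorithm of fig. 1 runs in polynomial time and outputs, with probability at least $1-\delta$, a perceptron of depth $K$ and error at most $\exp(-2K^2/n)+\epsilon$. If $4\le K\le\sqrt n$, the error is also at most $\frac12-\frac{K}{10\sqrt n}+\epsilon$.*

**Proof:** A training example can be misclassified only if $R=\sigma\,\mathbf x\cdot(\mathbf u-K\mathbf z)\le-K$. The $n$ terms of $R$ are independent and centered, and each lies in an interval of length 1. Hoeffding's inequality gives $P(R\le-K)\le\exp(-2K^2/n)$.

Now let $4\le K\le\sqrt n$, and let $s^2\le n/4$ be the variance of $R$. If $s<K/2$, Chebyshev's inequality bounds the probability by $1/4$. Otherwise, the Berry–Esseen theorem with constant $0.6$ (Shevtsova 2010) bounds it by

$$\frac12-\frac{0.23K}{s}+\frac{0.6}{s}\le\frac12-\frac{K}{10\sqrt n}.$$

These bounds apply to the expected training error. By Markov's inequality, one rounding comes within $\epsilon/2$ of that expectation, or below it, with probability at least $\epsilon/3$. The best of the repeated roundings does so with probability at least $1-\delta/2$. Perceptrons have VC dimension $n+1$, so with probability at least $1-\delta/2$ all training errors are within $\epsilon/2$ of the true errors (Anthony and Bartlett 1999). □

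## 4 Reduction from Exact Satisfiability

An instance of *positive one-in-three satisfiability* is a family of clauses, each a set of three variables. It is satisfiable if some set of variables meets every clause exactly once. Deciding this is NP-complete (Schaefer 1978). We name both the variables and the clauses by integers in $\{1,\dots,m\}$, with $m\ge2$, and assume that every variable lies in some clause.

The reduction has three steps:

1. Expressing satisfiability as the existence of a sparse solution to a linear system over $\mathbb F_q$.
2. Making this system tolerate violated equations.
3. Turning it into a sample.

### 4.1 Sparse Solutions

Let $q>100m^3$ be prime, and put

$$\mathcal P=\mathbb F_q\setminus\{1,\dots,m\},\qquad T=\lfloor q/(100m^3)\rfloor,\qquad J=10m^2T.$$

The unknowns are $X^i(p,y)\in\mathbb F_q$, where $i$ is a variable or $0$, $p\in\mathcal P$ and $y\in\mathbb F_q$. We call $X^i(p,\cdot)$ a *row*. We impose the following homogeneous linear conditions, for all $0\le j\le J$.

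- **(A1)** For each $i$, the function $p\mapsto\sum_yX^i(p,y)\,y^j$ is a polynomial of degree at most $mj$.
- **(A2)** For each clause $c$ and each $i\in c$, so is $p\mapsto\sum_yX^i(p,y)\left(\frac{y-i}{p-c}\right)^j$.
- **(A3)** For each clause $c$, $X^0=\sum_{i\in c}X^i$.

By (A1), $\sum_yX^0(p,y)$ does not depend on $p$. We call it the *mass* of $X$.

**Lemma 1** *(a) If the instance is satisfiable, (A1)–(A3) have a 0/1 solution of mass 1 with at most one nonzero entry per row. (b) If they have a solution with nonzero mass and at most $qT/2$ nonzero entries, the instance is satisfiable.*

**Proof:** (a) Choose a polynomial $Q$ of degree less than $m$ such that $Q(c)$ is the true variable of clause $c$. Let $X^0(p,y)$ be the indicator of $y=Q(p)$. Let $X^i=X^0$ if $i$ is true, and $X^i=0$ otherwise. Condition (A2) holds because $Z-c$ divides $Q(Z)-i$ when $i\in c$ is true. The other conditions are immediate.

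(b) Let $S^i_j\in\mathbb F_q[Z]$ be the polynomial in (A1), and let $\mathbb F=\mathbb F_q(Z)$. We proceed in three steps.

*Rational functions.* Call $p$ *light* if the rows $X^i(p,\cdot)$ have at most $T$ nonzero entries altogether. There are at least $q/2-m>2mJ$ light points. Consider the matrix

$$(S^i_{a+b}),\qquad 0\le a\le2T,\quad 0\le b\le J-2T.$$

At a light point it is a sum of at most $T$ matrices of rank one. Each minor of order $2T+1$ therefore vanishes there with multiplicity at least $T+1$. Such a minor has degree at most $(2T+1)mJ$, so it is identically zero.

The rows of this matrix are thus dependent over $\mathbb F$, which gives a linear recurrence of order at most $2T$. Hence there is a rational function

$$\Phi^i(Y)=\sum_{j\ge0}\phi^i_j\,Y^{-j-1}\in\mathbb F(Y),\qquad \phi^i_j=S^i_j\ \text{ for } j\le J-2T,$$

with $\rho_i\le2T$ poles. Poles are taken in an algebraic closure of $\mathbb F$ and counted with multiplicity. For every clause,

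$$\Phi^0=\sum_{i\in c}\Phi^i, \tag{2}$$

because the difference has at most $8T$ poles and, by (A3), its first $8T$ coefficients vanish. The mass is nonzero, so $\Phi^0\ne0$ and $\rho=\max_i\rho_i\ge1$.

*Stray poles are rare.* For each clause $c$, extend the order of vanishing at $Z=c$ to a valuation $\nu_c$ of the algebraic closure. For $i\in c$, call a pole $\omega$ of $\Phi^i$ *stray for $(i,c)$* if $\nu_c(\omega-i)\le0$.

Fix $(i,c)$ with $\rho_i\ge1$, and let $G$ be the reduced denominator of $\Phi^i$. For $f\in\mathbb F[Y]$, let $\Lambda(f)$ be the coefficient of $Y^{-1}$ in $f\Phi^i$. Since $G$ is reduced, $(f,f')\mapsto\Lambda(ff')$ is a nondegenerate bilinear form on $\mathbb F[Y]/(G)$.

Put $z=(Y-i)/(Z-c)$. For $j\le J-2T$, $\Lambda(z^j)$ is the polynomial in (A2). Indeed, after multiplication by $(Z-c)^j$, both are polynomials of degree at most $(m+1)J<|\mathcal P|$ that agree on $\mathcal P$. Therefore

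$$\Delta=\det\big(\Lambda(z^{a+b})\big)_{0\le a,b<\rho_i}$$

is a nonzero polynomial of degree at most $m\rho^2$.

For each pole $\omega$, at most one $\lambda\in\mathbb F_q$ has $\nu_c(z(\omega)-\lambda)>0$. Since $\rho<q$, we can fix $\lambda$ so that this valuation is at most $0$ at every pole. At a stray pole it is then at most $-1$.

Let $s=J-6T$. Multiplication by $f$ on $\mathbb F[Y]/(G)$ has determinant $\prod_\omega f(\omega)$, so

$$\det\big(\Lambda(z^{a+b}(z-\lambda)^s)\big)_{0\le a,b<\rho_i}=\Delta\prod_\omega(z(\omega)-\lambda)^s. \tag{3}$$

The left side is a polynomial in $Z$, since $a+b+s\le J-2T$. Applying $\nu_c$ to eq. 3 shows that at most $m\rho^2/s$ poles, counted with multiplicity, are stray for $(i,c)$. There are at most $3m$ pairs $(i,c)$, so the total is at most

$$\frac{3m^2\rho^2}{s}\le\frac{6m^2}{10m^2-6}\,\rho<\rho. \tag{4}$$

*The assignment.* For a pole $\omega$ of any $\Phi^i$, let $d(\omega)$ be its largest order over all $i$. Call $i$ *active* at $\omega$ if $\Phi^i$ attains this order. Since $\sum_\omega d(\omega)\ge\rho$, eq. 4 gives a pole $\omega$ that is not stray for any pair $(i,c)$ with $i$ active.

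At this $\omega$, a clause $c$ cannot contain two active variables $i\ne i'$, because that would give $\nu_c(i-i')>0$. By eq. 2, each clause therefore contains an active variable if and only if $0$ is active. Some index is active, and every variable lies in a clause, so $0$ is active. The active variables thus meet every clause exactly once. □

### 4.2 Tolerating Violated Equations

In this subsection $k$ is a fixed integer, and constants may depend on it. The *degree* of a polynomial in $k$ variables means its largest degree in a single variable. A *line* is an axis-parallel line of $E^k$, where $E\subseteq\mathbb F_q$ has $e$ elements. Recall that a nonzero polynomial of degree less than $e/2$ is nonzero on more than a fraction $2^{-k}$ of $E^k$.

**Lemma 2** *There are $c_k,C_k>0$ with the following property. Let $e\ge2D$, and suppose that $f:E^k\to\mathbb F_q$ is a polynomial of degree less than $D$ on all but $\beta e^{k-1}$ lines, where $\beta\le c_k/e$. Then $f$ agrees with a polynomial of degree less than $D$ outside a fraction $C_k\beta$ of $E^k$.*

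**Proof:** For $k=1$ there is no exceptional line. For $k>1$, slice $E^k$ by the last coordinate. At least $3e/4$ slices contain at most $4\beta e^{k-2}$ exceptional lines. We call these slices good. By induction, on a good slice $a$, $f$ agrees with a polynomial $F_a$ of degree less than $D$ outside a fraction $\beta'=4C_{k-1}\beta$.

Interpolate a polynomial $F$ of degree less than $D$ through $D$ of the $F_a$. Then $f=F$ on all but a fraction $\beta+D\beta'$ of the lines in the last direction. On a good slice, $F$ and $F_a$ differ on a fraction at most $\beta+(D+1)\beta'$. This is less than $2^{-k}$ if $c_k$ is small, so they coincide.

Consider a non-exceptional line in the last direction on which $f\ne F$. It has fewer than $e/2$ agreements, and hence at least $e/4$ disagreements in good slices. The fraction of such lines is at most $4\beta'$. So we may take $C_k=1+16C_{k-1}$. □

**Lemma 3** *Consider a homogeneous system over $\mathbb F_q$ with at most $S$ unknowns and $S$ equations, each having at most three terms. Let $h=\lceil(4S)^{1/k}\rceil$ and suppose $q\ge6kh$. We can construct in polynomial time a homogeneous system, whose unknowns include the old ones, such that:*

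*(a) It has $O(S)$ unknowns and equations. Each equation has $O(h)$ terms, and each unknown occurs in $O(h)$ equations.*

*(b) Every solution of the old system extends to a solution of the new one.*

*(c) There is a constant $c>0$ such that, if an assignment violates $V\le cS/h^2$ new equations, then changing $O(hV)$ of its old unknowns gives a solution of the old system.*

**Proof:** Give each occurrence of an unknown its own copy, and link the copies by a chain of equalities. After padding, the system reads $A\mathbf v=0$, where $A$ is indexed by $E_0^k\times E_0^k$, $|E_0|=h$, and has at most three nonzero entries in each row and column.

Call a matrix *axial* if, for some direction $i$, it acts separately on each line of $E_0^k$ in that direction. By König's edge coloring theorem, $A$ is a sum of three matrices, each a diagonal matrix times a permutation matrix. Every permutation of $E_0^k$ is a product of $2k-1$ axial permutations, which can be found by bipartite matching (Beneš 1965). So $A$ is a sum of three products of $2k-1$ axial matrices.

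Take $E_0\subset E\subseteq\mathbb F_q$ with $e=6kh$, and put $D=2kh$. An axial matrix acts by

$$f'(\mathbf t)=\sum_{a\in E_0}L_a(\mathbf t)\,f(t_1,\dots,t_{i-1},a,t_{i+1},\dots,t_k). \tag{5}$$

Extend each coefficient $L_a$ from $E_0^k$ to a polynomial of degree less than $h$. Then eq. 5 acts on tables indexed by $E^k$.

The new unknowns are the entries of $O(k)$ such tables. There is an initial table, whose restriction to $E_0^k$ is $\mathbf v$. There are its successive images along the three products, and the sum of the three results. Finally, there are the successive images of this sum under the identity matrix, viewed as axial in each of the $k$ directions in turn.

The new equations are the definitions of these tables, the parity checks saying that every table has degree less than $D$ on every line, and the vanishing of each entry of the last table. This gives (a).

For (b), take the initial table to be the extension of $\mathbf v$ of degree less than $h$. All tables then have degree less than $D$. Each identity step lowers the degree in its own direction below $h$ and raises no other degree. The last table is thus the extension of $A\mathbf v=0$ of degree less than $h$, which is zero.

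For (c), lemma 2 turns each table into a polynomial of degree less than $D$ by changing $O(hV)$ entries. The corrected tables violate $O(h^2V)<2^{-k}e^k$ equations. Each definition, and the vanishing of the last table, is an identity between polynomials of degree less than $D+h\le e/2$. These identities therefore hold everywhere. Restricting them to $E_0^k$ shows that the corrected $\mathbf v$ satisfies $A\mathbf v=0$. □

### 4.3 From Equations to Examples

We first remove the modulus and the large coefficients.

**Lemma 4** *A congruence $\sum_{j=1}^sa_jv_j\equiv0\pmod q$ can be replaced by $O(\log q)$ homogeneous integer equations, with coefficients of magnitude at most 2 and $O(s\log q)$ new unknowns, so that every 0/1 solution of the congruence extends to a ternary solution of the equations, and every integer solution of the equations satisfies the congruence.*

**Proof:** Take $0\le a_j<q$, and consider $\sum_ja_jv_j-q(v'_1+\dots+v'_s)=0$, where the $v'_j$ are new unknowns. A 0/1 solution of the congruence extends to a 0/1 solution of this equation. Expanding the coefficients in base 2 puts the equation in the form $\sum_{t<\ell}2^tL_t=0$, where each form $L_t$ has coefficients $0,\pm1$.

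Impose $L_t+\gamma_t=2\gamma_{t+1}$ for $t<\ell$, where $\gamma_0=\gamma_\ell=0$ and every other $\gamma_t$ is a sum of $2s$ new unknowns. These equations imply the previous one. Conversely, for a 0/1 solution, the carries $\gamma_t=2^{-t}\sum_{t'<t}2^{t'}L_{t'}$ are integers of magnitude at most $2s$. □

An *integer system* on $N$ unknowns consists of an integer matrix $M$, a set $\mathcal A$ of ternary vectors, and a nonempty set $U$ of *marked* unknowns. Let $B\ge1$ bound the sum of the absolute values in each column of $M$. A *proper solution* is a ternary $\mathbf v$ such that $M\mathbf v=0$, $\mathbf a\cdot\mathbf v\ge0$ for all $\mathbf a\in\mathcal A$, and $v_\tau=1$ for all $\tau\in U$.

Put $b=B+2$. We represent each unknown by two *groups* of $2b$ inputs. For $\mathbf g\in\mathbb Z^N$ with all $|g_j|<b$, an input vector *realizes* $\mathbf g$ if its entries sum to $2g_j$ on each of the two groups of unknown $j$.

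A ternary $\mathbf v$ is represented by binary weights $\mathbf w$ that are constant on each group, the two constants of unknown $j$ adding up to $2v_j$. Then

$$\mathbf w\cdot\mathbf x=4\,\mathbf g\cdot\mathbf v\qquad\text{whenever $\mathbf x$ realizes $\mathbf g$.} \tag{6}$$

Conversely, for any weights $\mathbf u$, the *readout* is the vector whose $j$th entry is the sum of the mean weights of the two groups of unknown $j$.

**Lemma 5** *From an integer system we can construct, in polynomial time, a sample on $n=4bN$ inputs with the following properties. If there is a proper solution, a binary perceptron with zero threshold is consistent with the sample. If a perceptron with integer weights is consistent with the sample, its readout $\mathbf v$ satisfies, for every $\tau\in U$,*

$$v_\tau>0,\qquad \mathbf a\cdot\mathbf v\ge-v_\tau\ \ (\mathbf a\in\mathcal A),\qquad \|M\mathbf v\|_2\le v_\tau, \tag{7}$$

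*and at most $1+8bv_\tau^2$ entries of $\mathbf v$ are not integers.*

**Proof:** We list the positive examples. With each of them, $\mathbf x$, we include $-\mathbf x$ as a negative example. Consistency then implies $\mathbf u\cdot\mathbf x>0$, whatever the threshold.

For each $\tau\in U$, with unit vector $\mathbf e_\tau$, consider the vectors

$$\mathbf g=\mathbf e_\tau,\qquad \mathbf g=\mathbf e_\tau+\mathbf a\ \ (\mathbf a\in\mathcal A),\qquad \mathbf g=\mathbf e_\tau\pm M^{\mathsf T}\xi,$$

where $\xi$ ranges over Hadamard rows. For each $\mathbf g$, take one realization together with its $2b$ cyclic shifts, all groups being shifted at once. The mean of $\mathbf u\cdot\mathbf x$ over these shifts is $2\,\mathbf g\cdot\mathbf v$. Hence $\mathbf g\cdot\mathbf v>0$, and eq. 7 follows by eq. 1.

Next, fix fewer than $2b$ vectors $\pi\in I^{2b}$ of sum zero that span the space of vectors of sum zero. For each $\tau$, each $\pi$, each Hadamard row $\xi$ and each overall sign, put $\pm\xi_G\pi$ on every group $G$ not belonging to $\tau$. On the two groups of $\tau$, put a pattern of sum 2, in each of its cyclic shifts. These examples realize $\mathbf e_\tau$. Averaging over the shifts and using eq. 1 gives

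$$\sum_G(\pi\cdot\mathbf u_G)^2\le4v_\tau^2.$$

If $\mathbf u$ is not constant on $G$, some $\pi\cdot\mathbf u_G$ is a nonzero integer. So at most $8bv_\tau^2$ of these groups are not constant, which bounds the number of non-integer entries.

Finally, for a proper solution, eq. 6 gives $\mathbf w\cdot\mathbf x\ge4$ on every positive example. □

### 4.4 The Lower Bound

It remains to force the sparsity required by lemma 1. The inequality $X^i(p,y)\ge0$ is of no use, because eq. 7 allows it to fail by $v_\tau$. We will instead store the Hadamard transform of each row. This makes every entry of the row available magnified at least $q$ times, at only a logarithmic cost in size.

**Theorem 2** *For every $0<\eta<1/2$, it is NP-hard to distinguish samples on $I^n$ that are consistent with a binary perceptron of zero threshold from samples that are consistent with no perceptron of mean depth $n^{1/2-\eta}$.*

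**Proof:** Fix $k$ large in terms of $\eta$. We may assume that $m$ is large in terms of $k$. Choose a prime $q$ between $m^k$ and $2m^k$. The notation $O^*(\cdot)$ will hide constants depending on $k$ and factors $q^{C/k}$ with $C$ an absolute constant.

*Construction.* Add to (A1)–(A3) a set $U$ of $q^2$ unknowns, all required to equal the mass. Conditions (A1) and (A2) are checked by $O(mq)$ multiplications by transposed or inverse Vandermonde matrices of order at most $q$. Each of these has a linear straight-line program of length $q(\log q)^{O(1)}$ (Bostan *et al.* 2003). Naming all intermediate values gives a system of three-term equations of size $S$, where $q^2\le S=O^*(q^2)$. Apply lemma 3, in which $h=O^*(1)$.

Regard the entries of $X$ and the members of $U$ as integer unknowns. Replace every other unknown by a binary expansion $\sum_t2^tv_t$ with $\lceil\log_2q\rceil$ digits. Apply lemma 4 to each of the resulting congruences.

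Now let $q'=2^\ell$, with $q\le q'<2q$. The Sylvester–Hadamard matrix of order $q'$ factors into butterfly stages, $H=W_\ell\cdots W_1$. Each $W_t/\sqrt2$ is orthogonal, with two nonzero entries per row and column, and each partial product $W_t\cdots W_1$ is ternary. For each row $\mathbf y^0$ of $X$, padded with zeros, add new unknowns $\mathbf y^1,\dots,\mathbf y^\ell$ and the constraints

$$\mathbf y^t=W_t\,\mathbf y^{t-1},\qquad H^{\mathsf T}\mathbf y^\ell\ge0,\qquad v_\tau-y^\ell_1\ge0\ \ (\tau\in U). \tag{8}$$

We obtain an integer system with $N=O^*(q^2)$ and $B=O^*(1)$. Lemma 5 turns it into a sample with $q^2\le n=O^*(q^2)$.

*Satisfiable instances.* In the solution of lemma 1(a), each row is zero or a unit vector. So each $\mathbf y^t$ is ternary and eq. 8 holds. With lemmas 3(b) and 4, this gives a proper solution, and hence a consistent binary perceptron.

*Consistent perceptrons.* Suppose that a perceptron of mean depth $K=n^{1/2-\eta}$ is consistent, and let $\mathbf v$ be its readout. The marked entries are positive and sum to at most $nK$. So at least half of them are at most

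$$\mu=2nK/q^2=O^*(q^{1-2\eta}).$$

We apply lemma 5 with one of these entries as $v_\tau$.

For each row, put $\zeta=H^{\mathsf T}\mathbf y^\ell/q'$, so that $\mathbf y^\ell=H\zeta$. By eq. 7 and 8, every entry of $\zeta$ is at least $-\mu/q'$. The first row of $H$ consists of ones, so the entries of $\zeta$ sum to $y_1^\ell\le2\mu$. Hence $\|\zeta\|_1\le4\mu$, and at most $8\mu$ entries of $\zeta$ have magnitude $1/2$ or more.

Writing $\mathbf r^t=\mathbf y^t-W_t\mathbf y^{t-1}$, we also have

$$\|\zeta-\mathbf y^0\|_2\le\sum_t2^{-t/2}\|\mathbf r^t\|_2\le\Big(\sum_t\|\mathbf r^t\|_2^2\Big)^{1/2}.$$

The $\mathbf r^t$ are parts of $M\mathbf v$, so the sum of $\|\zeta-\mathbf y^0\|_2^2$ over all rows is at most $\mu^2$. At a nonzero integer entry of $\mathbf y^0$, either $\zeta$ or $\zeta-\mathbf y^0$ has magnitude at least $1/2$. The number of nonzero integer entries of $X$ is therefore at most

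$$8\mu(m+1)q+4\mu^2=O^*(q^{2-2\eta}). \tag{9}$$

Replace the $O^*(\mu^2)$ non-integer entries of $\mathbf v$ by zero. This affects $O^*(\mu^2)$ equations. Every other equation has an integer residual, so by eq. 7 at most $\mu^2$ of them fail. By lemma 4, reducing modulo $q$ gives an assignment that violates $O^*(\mu^2)=O^*(q^{2-4\eta})$ congruences. For large $k$, this is below $cS/h^2$.

By lemma 3(c), a further $O^*(\mu^2)$ changes give an exact solution of (A1)–(A3) in which all marked unknowns equal the mass. By eq. 9, it has $O^*(q^{2-2\eta})$ nonzero entries. For large $k$ this is less than $qT/2$, which is of order $q^{2-3/k}$.

At least $q^2/2$ marked entries of the readout lay in $(0,\mu]$, and only $O^*(q^{2-4\eta})$ entries were replaced or changed. So the mass is congruent to an integer between $1$ and $\mu<q$, and is nonzero. By lemma 1(b), the instance is satisfiable. □

**Corollary 1** *Let $0<\eta<1/2$. Unless NP = RP, binary perceptrons are not PAC learnable by perceptrons of mean depth $n^{1/2-\eta}$, even if $\epsilon$ is restricted to be inverse polynomial in $n$. They are PAC learnable by perceptrons of depth $\lceil\sqrt{(n/2)\ln(2/\epsilon)}\,\rceil$.*

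**Proof:** Run the learner, within its time bound, on the uniform distribution over the sample of theorem 2. Take $\epsilon$ below the inverse of the sample size, which is polynomial in $n$. Accept if the output is consistent and has the required mean depth. This is an RP algorithm for satisfiability. The second statement is theorem 1 with $\epsilon/2$ in place of $\epsilon$. □

## 5 Generalization Rate Below the Threshold

Theorem 2 excludes very accurate hypotheses of small depth. We now ask whether such hypotheses can be even slightly better than a coin.

**Lemma 6** *Consider an integer system with no inequalities and one marked unknown $\tau$, and let $n$ be a multiple of $4bN$. There is an efficiently samplable distribution of labeled examples on $I^n$ such that:*

*(a) If the system has a proper solution, the labels are those of a binary perceptron.*

*(b) From any perceptron of depth $K$ and error less than $\frac12-12Kb\sqrt{N/n}$, we can compute in polynomial time an integer vector $\mathbf v$ with $M\mathbf v=0$, $v_\tau\ne0$ and $\|\mathbf v\|_\infty\le2K$.*

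**Proof:** Split the inputs into $r=n/(4bN)$ blocks, each with its own groups for all the unknowns. Independently in each block, draw uniform signs $\xi$, and then a uniformly random realization of $M^{\mathsf T}\xi$. Call the resulting vector $\mathbf x^0$.

Choose one block uniformly. In each of its two groups of $\tau$, change one entry from $-1$ to $+1$, and call the result $\mathbf x$. Output $\langle\sigma\mathbf x,\sigma\rangle$ for a uniform sign $\sigma$.

For (a), represent the proper solution in every block. By eq. 6, $\mathbf w\cdot\mathbf x^0=0$, and so $\mathbf w\cdot\mathbf x=4$.

For (b), call a block *sound* if $\mathbf u$ is constant on each of its groups and its readout satisfies $M\mathbf v=0$. A sound block with $v_\tau\ne0$ provides the required vector. Suppose that there is none, and let $\beta$ be the fraction of unsound blocks.

The variable $R=\mathbf u\cdot\mathbf x^0$ is a sum of independent, symmetric, integer contributions, one from each block. We claim that an unsound block contributes a nonzero amount with probability at least $1/(2b)$. If two weights in one group differ, their inputs have opposite signs with probability at least $1/b$. Exchanging these two inputs preserves the distribution and changes the contribution, which proves the claim in this case. If all groups are constant, the contribution is $2\,\xi\cdot M\mathbf v$ with $M\mathbf v\ne0$, and this is nonzero with probability at least $1/2$.

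When the chosen block is sound, $\mathbf u\cdot\mathbf x=R$. By the symmetry of $R$, the prediction is then correct with probability exactly $1/2$. When the chosen block is unsound, $\mathbf u\cdot\mathbf x\le R+4K$, and the probability of a correct prediction is at most

$$\tfrac12P(R+4K>\theta)+\tfrac12P(R+4K\ge-\theta)=\tfrac12+\tfrac12P(\theta-4K<R\le\theta+4K).$$

Condition on the magnitudes of the contributions, and let $V$ of them be nonzero. Then $R$ takes any given value with probability at most $\binom V{\lfloor V/2\rfloor}2^{-V}\le(V+1)^{-1/2}$ (Erdős 1945). For $\beta>0$, $V$ dominates a binomial variable with parameters $\beta r$ and $1/(2b)$, so $E[1/(V+1)]\le2b/(\beta r)$. The advantage of the perceptron is thus at most

$$\frac\beta2\cdot8K\sqrt{\frac{2b}{\beta r}}\le4K\sqrt{\frac{2b}{r}}\le12Kb\sqrt{N/n}.$$

For $\beta=0$ it is zero. Either way, this contradicts the assumed error. □

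We use the following standard assumption on the *short integer solution* (SIS) problem.

**SIS assumption.** Fix any integer $c\ge3$. Let $q$ be the least prime above $d^c$, and let $s=\lceil3d\log_2q\rceil$. Given a uniformly random $A\in\mathbb F_q^{d\times(s+1)}$, no polynomial time algorithm finds, with probability at least $1/2$ for all large $d$, a nonzero integer vector $\mathbf v$ with $A\mathbf v\equiv0\pmod q$ and $\|\mathbf v\|_\infty\le\sqrt q$.

This assumption holds if the shortest independent vectors problem is hard to approximate in the worst case, by randomized algorithms, within every polynomial factor (Ajtai 1996; Micciancio and Regev 2007; Gentry *et al.* 2008).

**Theorem 3** *Let $K=\lfloor n^\alpha\rfloor$ and $\eta>0$.*

*(a) If $0<\alpha<1/2$, advantage $K/(20\sqrt n)$ is achievable with depth $K$. Under the SIS assumption, advantage $Kn^{-1/2+\eta}$ is not.*

*(b) If $0<\alpha<1/6$, advantage $K^3n^{-1/2+\eta}$ is not achievable with depth $K$ unless NP = RP.*

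**Proof:** (a) The first statement is theorem 1 with $\epsilon=K/(20\sqrt n)$.

For the second, take an integer $c\ge\max(3,3/\eta)$ and a random matrix $A$. Mark the last coordinate. The events $A\mathbf v\equiv0$, for the $2^s$ vectors $\mathbf v\in\{0,1\}^s\times\{1\}$, are pairwise independent and have probability $q^{-d}$. By Chebyshev's inequality, one of them occurs with probability at least $1-q^d2^{-s}=1-o(1)$.

Apply lemma 4 to the $d$ congruences. The resulting system has $b^2N\le d^4(\log d)^{O(1)}$, and with probability $1-o(1)$ it has a proper solution. Choose $n$ to be a multiple of $4bN$ between $d^c$ and $2d^c$; increasing $c$ if necessary, such a multiple exists. For large $d$ we have $n^\eta\ge d^3>12b\sqrt N$ and $2K\le\sqrt q$. Running the learner on the distribution of lemma 6 then solves the SIS instance with probability at least $2/3-o(1)$.

(b) Take the integer system in the proof of theorem 2. Drop its inequalities, and keep only one member $\tau$ of $U$ marked. Let $n$ be the largest multiple of $4bN$ with $8(m+1)n^{2\alpha}\le T$. Since $1/(2\alpha)>3$ and $4bN=O^*(q^2)$, such an $n$ exists for large $k$, and $q=O^*(K^2)$. Hence $b\sqrt N=O^*(K^2)$, and for large $k$,

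$$12Kb\sqrt{N/n}<K^3n^{-1/2+\eta}.$$

If the instance is satisfiable, the learner and lemma 6 produce, with probability at least $2/3$, an integer vector $\mathbf v$ with $M\mathbf v=0$, $v_\tau\ne0$ and $\|\mathbf v\|_\infty\le2K$. We accept only when such a vector is found.

Any such vector proves satisfiability. By lemmas 4 and 3(c), it reduces modulo $q$ to a solution of (A1)–(A3). The mass is $v_\tau$, which is nonzero modulo $q$ because $2K<q$. Each row satisfies $\|H\mathbf y^0\|_\infty\le2K$, so $\|\mathbf y^0\|_2^2\le4K^2$. Thus $X$ has at most $4K^2(m+1)q\le qT/2$ nonzero entries, and lemma 1(b) applies. □

Under the SIS assumption, the generalization rate that can be guaranteed in polynomial time therefore jumps as a function of $\alpha$. For $\alpha<1/2$, no constant rate above $1/2$ is possible. For $\alpha>1/2$, theorem 1 gives every inverse polynomial error. The jump is purely computational, since a perfect hypothesis of depth 1 exists throughout.

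## 6 Summary

We have located the precision at which binary perceptrons become learnable, under arbitrary distributions, by perceptrons with integer weights. Weights of magnitude $O(\sqrt{n\ln(2/\epsilon)})$ are sufficient, and fitting a sample with weights of average magnitude $n^{1/2-\eta}$ is NP-hard. Under the SIS assumption, the advantage $K/\sqrt n$ of randomized rounding has the optimal exponent at every depth $K=\lfloor n^\alpha\rfloor$ with $0<\alpha<1/2$.

Two restrictions should be kept in mind. For $1/6\le\alpha<1/2$, our hardness result for *constant* error rests on the SIS assumption; from NP $\ne$ RP we obtain it only for inverse polynomial error. Also, the lower bounds concern equally spaced weight values. They do not cover a learner that chooses its own set of real weight levels.

## References

[1] Ajtai M., "Generating hard instances of lattice problems", in *Proc. 28th STOC*, 1996.

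[2] Amaldi E., Kann V., "On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems", *Theoret. Comput. Sci.*, Vol. 209, 1998.

[3] Anthony M., Bartlett P. L., *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999.

[4] Babai L., Fortnow L., Levin L., Szegedy M., "Checking computations in polylogarithmic time", in *Proc. 23rd STOC*, 1991.

[5] Ben-Sasson E., Goldreich O., Harsha P., Sudan M., Vadhan S., "Robust PCPs of proximity, shorter PCPs, and applications to coding", *SIAM J. Comput.*, Vol. 36, 2006.

[6] Beneš V. E., *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, 1965.

[7] Bostan A., Lecerf G., Schost É., "Tellegen's principle into practice", in *Proc. ISSAC*, 2003.

[8] Charikar M., Newman A., Nikolov A., "Tight hardness results for minimizing discrepancy", in *Proc. 22nd SODA*, 2011.

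[9] Dinur I., "Approximating SVP$_\infty$ to within almost-polynomial factors is NP-hard", *Theoret. Comput. Sci.*, Vol. 285, 2002.

[10] Doron-Arad I., "On the hardness of training deep neural networks discretely", arXiv:2412.13057, 2024.

[11] Erdős P., "On a lemma of Littlewood and Offord", *Bull. Amer. Math. Soc.*, Vol. 51, 1945.

[12] Gentry C., Peikert C., Vaikuntanathan V., "Trapdoors for hard lattices and new cryptographic constructions", in *Proc. 40th STOC*, 2008.

[13] Golea M., Marchand M., "On learning perceptrons with binary weights", *Neural Computation*, Vol. 5, 1993.

[14] Kinzel W., Urbanczik R., "On-line learning in a discrete state space", *J. Phys. A*, Vol. 31, 1998, L27–L30.

[15] Micciancio D., Regev O., "Worst-case to average-case reductions based on Gaussian measures", *SIAM J. Comput.*, Vol. 37, 2007.

[16] OpenAI, *Ten Advances in Mathematics and Theoretical Computer Science*, chapter on the closest vector problem, 2026. (Cited from memory; no result of it is assumed here.)

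[17] Pitt L., Valiant L. G., "Computational limitations on learning from examples", *J. ACM*, Vol. 35, 1988, 965–984.

[18] Polishchuk A., Spielman D., "Nearly-linear size holographic proofs", in *Proc. 26th STOC*, 1994.

[19] Raghavan P., Thompson C. D., "Randomized rounding: a technique for provably good algorithms and algorithmic proofs", *Combinatorica*, Vol. 7, 1987.

[20] Schaefer T. J., "The complexity of satisfiability problems", in *Proc. 10th STOC*, 1978.

[21] Shevtsova I. G., "An improvement of convergence rate estimates in the Lyapunov theorem", *Doklady Mathematics*, Vol. 82, 2010.

[22] Valiant L. G., "A theory of the learnable", *Comm. ACM*, Vol. 27, 1984, 1134–1142.

---

**Algorithm** *RELAX-AND-ROUND*$(n,K,\epsilon,\delta)$

**Parameters:** the number of inputs $n$, the depth $K$, the accuracy $\epsilon$ and the confidence $\delta$.

**Output:** a perceptron of depth $K$.

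**Description:**

1. Draw $C(n+\ln(2/\delta))/\epsilon^2$ examples, where $C$ is a large absolute constant.
2. By linear programming, find $\mathbf z\in[-1,1]^n$ and $\theta$ such that $\sigma(\mathbf z\cdot\mathbf x-\theta)\ge1$ for every example $\langle\mathbf x,\sigma\rangle$.
3. Repeat $\lceil(3/\epsilon)\ln(2/\delta)\rceil$ times: independently for each $i$, round $Kz_i$ up or down to an integer $u_i$ with $E(u_i)=Kz_i$.
4. Among the perceptrons $(\mathbf u,K\theta)$ so obtained, return one with the least training error.

Figure 1: Learning a binary perceptron with integer weights of magnitude at most $K$.
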